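# Noise Sets the Pattern Diversity of Linear Classifiers, Unless It Collapses It

Claude

*Autonomous unpublished manuscript*

## Abstract

Pattern diversity is the average disagreement between the distinct predictions made by models in the Rashomon set. It has been observed to grow with label noise, but the theory behind this observation consists of upper bounds. We ask how much of pattern diversity is determined by the noise and how much by the features. We answer this for linear classifiers in $\mathbb R^{d+1}$ under 0-1 loss. Let $\theta$ be the Rashomon parameter, $\rho$ the noise rate, and $r=\theta/(1-2\rho)$. Over all large datasets in general position, the smallest possible diversity has order $r^{(d+1)/(\lceil d/2\rceil+1)}$. For $d\ge2$, noise can push a dataset down to this floor, decreasing its diversity by an unbounded factor. For linearly generated labels, this cannot happen when the features are regular near the decision boundary. Diversity is then asymptotic to $\Delta r$, and we find the exact range of $\Delta$ in every dimension. The endpoints of the range differ by less than 6.1% and tend to $\sqrt2$ and $3/2$. In this regime, three extra percentage points of label noise outweigh any change of the feature distribution.

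## 1 Introduction

Many models often fit a dataset about equally well (Breiman, 2001), and when they do, a simple model is likely to be among them (Semenova et al., 2022). Semenova, Chen, Parr and Rudin (2023) traced this effect to noise. To measure how different the good models are, they introduced *pattern diversity*, the average Hamming distance between the distinct prediction vectors in the Rashomon set. They proved that an upper bound on diversity increases with label noise. In experiments on trees and linear models, diversity itself usually increased too. They noted that they had neither a lower bound on diversity nor a relation between diversity and the pattern Rashomon ratio.

Their argument invites a practitioner to reason from the amount of noise alone. However, the list of achievable patterns depends only on the features, which the practitioner may know little about. This leads to our question: *once the noise rate is fixed, how far can the features move pattern diversity?*

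For linear classifiers, we answer in four steps:

1. Diversity obeys a lower bound that holds for every dataset in general position and every labeling. The bound is a V-shaped function of the pattern Rashomon ratio.
2. Both arms of the V are attained up to constant factors. On the extremal datasets, noise admits a huge cluster of nearly identical patterns to the Rashomon set, and diversity collapses.
3. When the features are regular near the decision boundary, no such cluster exists. Rescaled diversity converges to the mean distance between two random points in the unit ball of a norm determined by the features.
4. This mean distance barely depends on the norm. It is smallest for Gaussian features and largest for polynomial features of a single variable.

Thus "noise increases diversity" is false in general, and we determine how badly it can fail. For regular features it is true, with a nearly universal formula.

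## 2 Related Work

**Rashomon sets and noise.** The closest result is the bound of Semenova et al. (2023),
$$div\le 2(\hat L(\hat f)+\theta)(1-\hat L(\hat f)-\theta)+2\theta,$$
where $\hat L(\hat f)$ is the minimal empirical risk. In the setting of our Theorem 5, this bound tends to $2\rho(1-\rho)$, while the diversity is of order $\theta$. It is classical that uniform noise multiplies excess risk by $1-2\rho$ (Angluin and Laird, 1988), and Boner et al. (2024) use this to show that noise acts as a regularizer. Fox et al. (2026) study ellipsoidal Rashomon sets under squared and logistic loss, and bound the number of patterns from above through the contested samples. Coupkova and Boutin (2024) study Rashomon ratios of affine classifiers under a prior on parameters. We know of no earlier sharp lower bound or limit formula for pattern diversity.

**Counting patterns.** We use the pattern count of Cover (1965) and the bound of Clarkson and Shor (1989) on $(\le k)$-sets. Our construction contains the moment curve, the standard extremal example for that bound. Lower bounds like Lemma 9(b) are known for $(\le k)$-facets (Aichholzer et al., 2009). Counting cells through intersections (Zaslavsky, 1975) and computing the vertex density of random hyperplanes (Schneider and Weil, 2008) are standard techniques.

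**Mean distances.** Arias-de-Reyna et al. (1998) and Gluskin and Milman (2004) bounded distances between random points of a unit ball from below. The lower bound in Theorem 6 is a direct rearrangement argument in their spirit. Bonnet et al. (2021) compared mean Euclidean distance with mean width by reducing to one-dimensional marginals, and we use the same reduction. The double cone is the minimizer under their normalization and the maximizer under ours.

## 3 Notation and Definitions

A dataset $S$ consists of samples $(x_i,y_i)\in\mathbb R^{d+1}\times\{-1,1\}$, $i\le n$, with $d\ge1$ and $n\ge 2d$. The hypothesis space consists of the classifiers $\operatorname{sign}\langle w,x\rangle$. The case of $d$ features and an intercept corresponds to a constant first coordinate.

We say $S$ is in *general position* if any $d+1$ or fewer of the $x_i$ are linearly independent. A *pattern* is a vector $(\operatorname{sign}\langle w,x_i\rangle)_{i\le n}$ without zeros, and $\Psi$ is the set of all patterns. We say $S$ is *separable* if $y\in\Psi$.

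The letters $c,C$ denote positive constants that depend only on $d$ and may change between occurrences. In general position, Cover's formula gives
$$cn^d\le|\Psi|=2\sum_{j=0}^d\binom{n-1}{j}\le Cn^d. \tag{1}$$

Let $H$ be the Hamming distance, $\hat L(p)=H(p,y)/n$ the empirical risk, and $B(p,k)=\{q\in\Psi:H(p,q)\le k\}$. The *pattern Rashomon set* and the *pattern Rashomon ratio* are
$$\pi(S)=\{p\in\Psi:\hat L(p)\le\min_\Psi\hat L+\theta\},\qquad R(S)=\frac{|\pi(S)|}{|\Psi|}.$$
The *pattern diversity* is $div(S)=div(\pi(S))$, where
$$div(P)=\frac1{n|P|^2}\sum_{p,q\in P}H(p,q).$$

The dataset $S_\rho$ is obtained by flipping each label independently with probability $\rho\in[0,\frac12)$. Our results concern the realized noisy labels; we do not average the loss over the noise. Throughout,
$$r=\frac{\theta}{1-2\rho},\qquad a=\lfloor d/2\rfloor,\qquad b=\lceil d/2\rceil,\qquad \alpha=\frac{d+1}{b+1}.$$

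## 4 Label Noise Can Collapse Pattern Diversity, but Only So Far

### 4.1 Step 1. Diversity Has a Distribution-Free Floor

Two effects keep diversity from being small. A large Rashomon set cannot fit in a small Hamming ball. A small Rashomon set cannot outnumber the spread-out patterns that always surround the empirical risk minimizer.

**Theorem 1 (Lower bound on pattern diversity).** *Let $S$ be in general position, with arbitrary labels.*

*(a) If $1/n\le\theta\le1$, then*
$$div(S)\ge c\Big(R(S)^{1/b}+\frac{\theta^{d+1}}{R(S)}\Big)\ge c\,\theta^{\alpha}.$$

*(b) If $0<r\le1$, then with probability at least $1-2|\Psi|e^{-n\theta^2/8}$,*
$$div(S_\rho)\ge c\Big(R(S_\rho)^{1/b}+\frac{r^{d+1}}{R(S_\rho)}\Big)\ge c\,r^{\alpha}.$$

The proof is in Appendix B. For $d=1,\dots,5$, the exponent $\alpha$ equals $1,\frac32,\frac43,\frac53,\frac32$. The next step shows that this dependence on parity is real.

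### 4.2 Step 2. Noise Can Push a Dataset Down to the Floor

**Theorem 2 (The lower bound is attained).** *Fix $d\ge2$ and $\rho,\theta,\tau$ with $0<r\le 1/(5d+7)$ and $r^{d/b}\le\tau\le r/2$. For all large $n$ there is a separable dataset $S$ in general position, with an intercept and balanced classes, such that with probability tending to one,*
$$c\tau^b\le R(S_\rho)\le C\tau^b,\qquad div(S_\rho)\le C\Big(\tau+\frac{r^{d+1}}{\tau^b}\Big).$$
*If $\tau<r-\theta$, the same dataset satisfies $div(S)\ge c(1-2\rho)^d\theta$.*

The construction places slightly fewer than $rn$ samples in a "gate." Classifiers that misclassify the whole gate can reach a very large family of almost identical patterns. On clean labels, the gate is too expensive to cross. Noise discounts its cost just enough for this family to enter the Rashomon set and dominate the average.

**Corollary 3 (The worst effect of noise on diversity).** *Fix $d\ge2$ and $0<\rho<\frac12$. For each sufficiently small $\theta>0$ there are separable datasets in general position for which, with probability tending to one as $n\to\infty$,*
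$$\frac{div(S_\rho)}{div(S)}\le C_{d,\rho}\,\theta^{\alpha-1}.$$
*For every sequence of separable datasets in general position, this ratio is at least $c\,\theta^{\alpha-1}$ with probability tending to one.*

Both proofs are in Appendix C. Already with two features and an intercept, any fixed amount of noise can reduce diversity from order $\theta$ to order $\theta^{3/2}$.

## 5 For Regular Features, Noise Nearly Determines Pattern Diversity

### 5.1 Step 3. Diversity Is a Mean Distance in a Normed Space

Now let the $x_i$ be i.i.d. copies of a random vector $x$. Fix a classifier $w^*$ and choose orthonormal coordinates in which $w^*=(1,0)\in\mathbb R\times\mathbb R^d$. Write
$$\operatorname{sign}\langle w^*,x\rangle\,\frac{x}{|x|}=(\sigma,\zeta).$$
Here $\sigma$ is the distance to the decision boundary, and $\zeta$ is the signed position along it.

**Definition 4 (Regular features).** The features are *regular at $w^*$* if every hyperplane through the origin has probability zero and
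$$t^{-1}P(\sigma<t,\ \zeta\in\cdot\,)\to\nu\quad\text{weakly as }t\downarrow0,$$
where $\nu$ is a finite even measure whose support spans $\mathbb R^d$. We then define
$$\|u\|=\tfrac12\int|\langle u,\zeta\rangle|\,d\nu(\zeta),\qquad K=\{u:\|u\|\le1\},\qquad\Delta=\mathbb E\|U-V\|,$$
where $U,V$ are independent and uniform on $K$.

For example, let $x=(1,\xi)$, where $\xi$ has a continuous density that is $O((1+|\xi|)^{-d-1})$ and positive somewhere on the decision boundary. This covers Gaussian mixtures. Then $x/|x|$ has a bounded density $g$ on the sphere, continuous at almost every point of the equator. Dominated convergence gives regularity, with $d\nu=(g(0,\zeta)+g(0,-\zeta))\,d\zeta$.

**Theorem 5 (Limit of pattern diversity).** *Let the features be regular at $w^*$, let $y_i=\operatorname{sign}\langle w^*,x_i\rangle$, and fix $\rho\in[0,\frac12)$. If $\theta=\theta_n\to0$ and $n\theta/\log n\to\infty$, then*
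$$div(S_\rho)=(\Delta+o_P(1))\,\frac{\theta}{1-2\rho}.$$

The proof is in Appendix D. The features enter only through $\Delta$.

### 5.2 Step 4. The Mean Distance Barely Depends on the Features

**Theorem 6 (Exact range of the constant).** *For all regular features,*
$$\Delta_d^-:=\frac{2^{2d+2}\,d\,\Gamma(\frac d2+1)^2}{\pi\,(d+1)\,(2d+1)!!}\ \le\ \Delta\ \le\ \frac{d(3d+1)}{(d+1)(2d+1)}=:\Delta_d^+.$$
*Equality holds on the left exactly when $K$ is an ellipsoid, and on the right exactly when $K$ is a linear image of the $\ell_1$ ball. Every value in the interval is attained. Moreover, $\Delta_d^+/\Delta_d^-<3/(2\sqrt2)<1.061$ for all $d$.*

The proof is in Appendix E. Standard Gaussian features in $\mathbb R^{d+1}$ attain the minimum. Polynomial features $(1,t,\dots,t^d)$ attain the maximum when the target polynomial has $d$ distinct real roots.

| $d$ | 1 | 2 | 3 | 4 | 5 | $\to\infty$ |
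|---|---|---|---|---|---|---|
| $\Delta_d^-$ | 2/3 | 0.905 | 1.029 | 1.104 | 1.154 | $\sqrt2$ |
| $\Delta_d^+$ | 2/3 | 0.933 | 1.071 | 1.156 | 1.212 | $3/2$ |

**Corollary 7 (Noise outweighs the features).** *In the setting of Theorem 5, $div(S_\rho)/div(S)\to1/(1-2\rho)$ in probability. Consider any two such problems with the same $d$, $n$ and $\theta$, and with noise rates $\rho$ and $\rho'\ge\rho+0.03$. The noisier problem has larger diversity with probability tending to one.*

This follows from Theorems 5 and 6, because $(1-2\rho)/(1-2\rho')\ge1/0.94>1.061$.

**Returning to the question.** Arbitrary features can move diversity from order $r$ down to order $r^\alpha$, and no lower. Regular features can move it by less than 6.1%.

## 6 Pattern Diversity Also Increases for Non-Separable Data

The labels may already be noisy before we flip any, or may not come from a linear rule. What matters then is how fast the true risk $L$ grows around its minimizer.

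**Theorem 8 (Diversity for general labels).** *Let the samples be i.i.d. Suppose that $w^*$ is the unique minimizer of $L$ on the unit sphere and that the features are regular at $w^*$. Suppose also that, for some norm $Q$ and some $\kappa\ge1$,*
$$L((1,u))-L(w^*)=(1+o(1))\,Q(u)^\kappa\quad\text{as }u\to0.$$
*Fix $\rho$. If $\theta\to0$ and $n\theta^2\to\infty$, then*
$$div(S_\rho)=\big(\mathbb E\|U-V\|+o_P(1)\big)\,r^{1/\kappa},$$
*where $U,V$ are independent and uniform on $\{Q\le1\}$. Let $p^*$ be the pattern of $w^*$. The ratio of $div(S_\rho)$ to the average of $H(p,p^*)/n$ over $p\in\pi(S_\rho)$ converges in probability to a number in $[\frac43,\frac{3d+1}{2d+1}]$.*

The proof is in Appendix F. A smooth risk with positive definite Hessian has $\kappa=2$, so added noise multiplies diversity by $(1-2\rho)^{-1/2}$.

## 7 Limitations

We keep $d$ fixed and do not track the dependence of $c$ and $C$ on it. The results of Sections 5 and 6 are asymptotic. Their convergence is not uniform over feature distributions, so they do not certify a value at a given $n$ and $\theta$. General position excludes most binarized datasets, and we do not treat decision trees or surrogate losses.

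## Conclusion

For linear classifiers, label noise raises a distribution-free floor on pattern diversity, and we have found the order of that floor. Noise need not raise diversity itself, because a larger Rashomon set can be far less diverse. For linearly generated labels and regular features this failure disappears, and the noise rate, the Rashomon parameter and the dimension determine diversity almost completely.

## References

- O. Aichholzer, J. García, D. Orden, P. Ramos. New results on lower bounds for the number of (≤k)-facets. *European J. Combin.*, 2009.
- D. Angluin, P. Laird. Learning from noisy examples. *Machine Learning*, 1988.
- J. Arias-de-Reyna, K. Ball, R. Villa. Concentration of the distance in finite dimensional normed spaces. *Mathematika*, 1998.
- Z. Boner, H. Chen, L. Semenova, R. Parr, C. Rudin. Using noise to infer aspects of simplicity without learning. *NeurIPS*, 2024.
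- G. Bonnet, A. Gusakova, C. Thäle, D. Zaporozhets. Sharp inequalities for the mean distance of random points in convex bodies. *Adv. Math.*, 2021.
- L. Breiman. Statistical modeling: the two cultures. *Statistical Science*, 2001.
- A. Burchard. Cases of equality in the Riesz rearrangement inequality. *Ann. of Math.*, 1996.
- K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.
- E. Coupkova, M. Boutin. On the Rashomon ratio of infinite hypothesis sets. arXiv:2404.17746, 2024.
- T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 1965.
- A. Fox, S. Orellana Mateo, K. Yadav, Y. Sun, Z. Boner, C. Rudin. What the geometry of good models tells us. arXiv:2612.04475, 2026.
- E. Gluskin, V. Milman. Geometric probability and random cotype 2. *Geometric Aspects of Functional Analysis*, 2004.
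- R. Schneider, W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.
- L. Semenova, H. Chen, R. Parr, C. Rudin. A path to simpler models starts with noise. *NeurIPS*, 2023.
- L. Semenova, C. Rudin, R. Parr. On the existence of simpler machine learning models. *FAccT*, 2022.
- A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- T. Zaslavsky. Facing up to arrangements. *Mem. Amer. Math. Soc.*, 1975.

---

# Supplemental Materials

## A Lemmas on Patterns and Noise

**Lemma 9 (Paths and balls).** *Let $x_1,\dots,x_n\in\mathbb R^{d+1}$ be in general position, for any $n\ge1$, and let $p,q\in\Psi$.*

*(a) There is a path in $\Psi$ from $p$ to $q$ with $H(p,q)$ steps, each changing one coordinate.*

*(b) $|B(p,k)|\ge\binom{k+d}{d}$ for integers $0\le k\le n-d$.*

*(c) $|B(p,k)|\le Cn^a(k+1)^b$ for all $k\ge0$.*

*Proof.* (a) A generic segment between classifiers realizing $p$ and $q$ crosses the hyperplanes $x_i^\perp$ with $p_i\ne q_i$ one at a time, and crosses no others.

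(b) We induct on $k+d$, allowing $d=0$. If $k=0$ or $d=0$, the bound is $1$ and holds trivially.

Otherwise, applying (a) with $q=-p$ gives an index $i$ such that flipping $p_i$ yields a pattern. Let $\Psi'$ be the set of patterns on the other $n-1$ samples, and let $\Psi''\subseteq\Psi'$ consist of those realized by some $w\perp x_i$. The members of $\Psi''$ are exactly the patterns that extend to $\Psi$ in both ways. They are also the patterns of the projections of the other samples onto $x_i^\perp\cong\mathbb R^d$, and these projections are in general position. The restriction $p'$ of $p$ lies in $\Psi''$.

Extend each member of $\Psi''$ within distance $k$ of $p'$ by the sign $p_i$. Extend each member of $\Psi'$ within distance $k-1$ of $p'$ by $-p_i$ if possible, and otherwise by $p_i$. In the last case the member is not in $\Psi''$. Hence all these extensions are distinct, and they all lie in $B(p,k)$. By induction,
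$$|B(p,k)|\ge\binom{k+d-1}{d-1}+\binom{k-1+d}{d}=\binom{k+d}d.$$

(c) Clarkson and Shor (1989) proved that, among $n$ points in general position in $\mathbb R^d$, at most $Cn^a(k+1)^b$ subsets of size at most $k$ can be cut off by a hyperplane. If $w$ realizes $p$, the points $x_i/\langle w,x_i\rangle$ are in general position in a $d$-dimensional affine space. Another classifier $w'$ disagrees with $p$ exactly at those points where $\langle w',\cdot\rangle<0$. ∎

**Lemma 10 (Noise rescales the Rashomon set).** *Let $S$ be separable, $\beta=1-2\rho$, and $\lambda=\log(2n|\Psi|)$. Suppose $\varepsilon=\sqrt{\lambda/(2\beta\theta n)}\le\frac13$. With probability at least $1-1/n$,*
$$B(y,(1-3\varepsilon)rn)\subseteq\pi(S_\rho)\subseteq B(y,(1+3\varepsilon)rn).$$

*Proof.* Let $e(p)$ be the number of errors of $p$ on $S_\rho$ minus the number of errors of $y$ on $S_\rho$. It is a sum of $H=H(p,y)$ independent signs, each with mean $\beta$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$, every $p\in\Psi$ satisfies
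$$|e(p)-\beta H|\le\sqrt{2H\lambda}\le\varepsilon\beta H+\frac\lambda{2\varepsilon\beta}=\varepsilon\beta H+\varepsilon\theta n.$$
In particular, $-\varepsilon\theta n\le\min e\le0$.

If $p\in\pi(S_\rho)$, then $e(p)\le\theta n$, so $H\le\frac{1+\varepsilon}{1-\varepsilon}rn\le(1+3\varepsilon)rn$. If $H\le(1-3\varepsilon)rn$, then
$$e(p)-\min e\le\big((1+\varepsilon)(1-3\varepsilon)+2\varepsilon\big)\theta n\le\theta n.\qquad∎$$

## B Proof for Theorem 1

We first show that if $P\subseteq\Psi$ contains $B(p_0,k)$ for some $p_0\in\Psi$ and some integer $1\le k\le n$, then
$$div(P)\ge c\Big(R^{1/b}+\frac{(k/n)^{d+1}}R\Big),\qquad R=\frac{|P|}{|\Psi|}. \tag{2}$$
Put $D=n\,div(P)$. Lemma 9(a) gives $|P|\ge2$, so $D\ge\frac12$. Choose $q\in P$ whose average distance to the members of $P$ is at most $D$.

*First term.* By Markov's inequality, at least half of $P$ lies in $B(q,2D)$. Lemma 9(c) and $D\ge\frac12$ give $|P|\le Cn^aD^b$. By (1), $R\le C(D/n)^b$.

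*Second term.* Let $l=\lfloor k/3\rfloor$. Follow the path of Lemma 9(a) from $p_0$ towards $-q$ for $k-l$ steps, stopping early if $-q$ is reached. Each step increases the distance to $q$ by one, and $H(-q,q)=n$. So the endpoint $p_1$ satisfies
$$H(p_0,p_1)\le k-l\le H(p_1,q).$$
The ball $B(p_1,l)$ is therefore contained in $P$, and its members are at distance at least $k-2l\ge k/3$ from $q$.

Since $l+d\le n$, Lemma 9(b) shows that this ball has at least $(l+1)^d/d!\ge(k/3)^d/d!$ members. Hence $D|P|\ge(k/3)^{d+1}/d!$. By (1), $D/n\ge c(k/n)^{d+1}/R$. This proves (2).

For part (a), let $p_0$ minimize $\hat L$. By the triangle inequality, $\pi(S)\supseteq B(p_0,\lfloor\theta n\rfloor)$, so (2) applies. The final inequality in (a) holds because a sum of two positive numbers dominates any weighted geometric mean of them, and
$$\big(R^{1/b}\big)^{\frac b{b+1}}\big(\theta^{d+1}/R\big)^{\frac1{b+1}}=\theta^\alpha.$$

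For part (b), we may assume $n\theta\ge2$, since otherwise the probability bound is negative. By Hoeffding's inequality and a union bound, with the stated probability the noisy empirical risk of every $p$ is within $\theta/4$ of $\rho+(1-2\rho)\hat L(p)$. Every $p\in B(p_0,rn/2)$ then has noisy excess risk at most $(1-2\rho)r/2+\theta/2=\theta$. Apply (2) with $k=\lfloor rn/2\rfloor$ and conclude as in (a). ∎

## C Proof for Theorem 2 and Corollary 3

**Construction.** We specify vectors $v_i$, and sample $i$ will be classified correctly when $\langle w,v_i\rangle>0$. Identify $w=(w_0,\dots,w_d)$ with the polynomial $w(t)=\sum_jw_jt^j$. There are three groups of vectors.

- *Walls:* for each $j=0,\dots,d$, take $\lceil2rn\rceil$ copies of the vector representing $w\mapsto w_j$.
- *Gate:* take $m=\lfloor(r-\tau)n\rfloor$ copies of the vector representing $g(w)=w_0-\sum_{j\ge1}w_j$.
- *Curve:* the remaining $N$ vectors represent $w\mapsto w(t_i)$, where $-1<t_1<\dots<t_N<0$.

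The walls and the gate use at most $(2d+3)rn+d+1$ samples, so $N\ge n/2$ for large $n$. We record two facts.

(i) If $w\ne0$, all $w_j\ge0$, and $g(w)\ge0$, then $w(t)\ge(1-|t|)w_0>0$ on $(-1,0)$.

(ii) If $w$ is monic of degree $d$ with all roots in $(-1,0)$, then all $w_j>0$. Also $g(w)<0$, because $w_0<1=w_d$.

Perturb the $v_i$ slightly into general position. There are finitely many sign vectors and the unit sphere is compact, so a small enough perturbation has two properties. First, every sign vector strictly realized before the perturbation is still realized. Second, every sign vector $s$ realized afterwards is *weakly realized* before: some $w\ne0$ has $s_i\langle w,v_i\rangle\ge0$ for all the original $v_i$.

Apply Lemma 9(a) to a pattern of the perturbed vectors and its negative. Along the resulting path we find a linear form $\ell$ that is positive on exactly $\lfloor n/2\rfloor$ of these vectors and negative on the rest. Use $\ell$ as the first coordinate, and set $x_i=v_i/\ell(v_i)$ and $y_i=\operatorname{sign}\ell(v_i)$. This dataset has an intercept and balanced classes, and $y_ix_i$ is a positive multiple of $v_i$. By (i), it is separated by the polynomial with coefficients $(d+1,1,\dots,1)$.

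By Lemma 10, with probability tending to one,
$$B(y,(r-\tau/2)n)\subseteq\pi(S_\rho)\subseteq B(y,(r+\tau/2)n). \tag{3}$$
Call a pattern in the larger ball *type II* if it misclassifies the whole gate, and *type I* otherwise.

**Type I patterns are few.** A type I pattern is correct on some gate sample. It makes fewer than $2rn$ errors, so it is also correct on some copy of each wall. Any weak realizer therefore satisfies the hypotheses of (i), and the pattern is correct on the whole curve. It is thus determined by its values on the $O(rn)$ other samples. By (1), there are at most $Cr^dn^d$ type I patterns.

**Type II patterns are close together.** By (ii), a monic polynomial of degree $d$ with all roots in $(-1,t_1)$ realizes the pattern $q$ whose errors are exactly the gate. Every type II pattern is within distance $(r+\tau/2)n-m\le2\tau n$ of $q$. By Lemma 9(c), there are at most $C\tau^bn^d$ of them.

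**Type II patterns are many.** Choose positive integers $g_1,\dots,g_d$ such that

- $g_l\le\tau n/(2b)$ for the $b$ indices with $d-l$ even;
- $g_l\le n/(4d)$ for the $a$ other indices.

Put $j_0=0$ and $j_l=g_1+\dots+g_l$. Then $j_d\le\tau n/2+n/8<N$. Take a monic polynomial of degree $d$ with one root in each interval $(t_{j_l},t_{j_l+1})$, $1\le l\le d$. It is negative at $t_i$ exactly when $j_{l-1}<i\le j_l$ for some $l$ with $d-l$ even.

By (ii), its pattern has type II and makes at most $m+\tau n/2\le(r-\tau/2)n$ errors. By (3), it lies in $\pi(S_\rho)$. The sign changes along the curve determine the $g_l$, so different choices give different patterns. We obtain at least $c\tau^bn^d$ patterns.

**Combining the counts.** Since $r^d\le\tau^b$, we have $c\tau^b\le R(S_\rho)\le C\tau^b$. The fraction of $\pi(S_\rho)$ that has type I is at most $Cr^d/\tau^b$. Two type II patterns are within distance $4\tau n$, and any two patterns of $\pi(S_\rho)$ are within distance $3rn$. Hence
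$$div(S_\rho)\le4\tau+Cr^{d+1}/\tau^b.$$

If $\tau<r-\theta$, then $\theta n<m$ for large $n$. All of $\pi(S)=B(y,\theta n)$ then has type I, so $R(S)\le Cr^d$. Theorem 1(a) gives $div(S)\ge c\theta^{d+1}/r^d=c(1-2\rho)^d\theta$. ∎

*Proof of Corollary 3.* For $d\ge2$ we have $1<\alpha\le d/b$. So for small $\theta$, the choice $\tau=r^\alpha$ is allowed in Theorem 2 and satisfies $\tau<2\rho r=r-\theta$. It gives $div(S_\rho)\le Cr^\alpha$ and $div(S)\ge c(1-2\rho)^d\theta$, which proves the upper bound.

For any separable $S$ we have $div(S)\le2\theta$, so Theorem 1(b) gives the lower bound. ∎

## D Proof for Theorem 5

Let $\delta=\delta_n\to0$ be a scale with $k=n\delta\to\infty$. Put $s_i=\sigma_i/\delta$ and $h_i(u)=s_i+\langle\zeta_i,u\rangle$. The classifier $(1,\delta u)$ disagrees with $w^*$ on $x_i$ exactly when $h_i(u)<0$.

For open $A\subseteq\mathbb R^d$, let $\operatorname{Pat}(A)$ be the set of patterns of the classifiers $(1,\delta u)$ with $u\in A$. Define
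$$D_n(u,v)=k^{-1}\,\#\{i:\text{exactly one of }h_i(u),h_i(v)\text{ is negative}\}.$$

**Lemma 11 (Patterns are locally uniform).** *Let the features be regular at $w^*$.*

*(a) In probability, $D_n(u,v)\to\|u-v\|$ uniformly on bounded sets.*

*(b) Let $M$ be the open unit ball of some norm. Let $P_n$ be random sets of patterns such that, for each $\varepsilon\in(0,1)$, with probability tending to one,*
$$\operatorname{Pat}((1-\varepsilon)M)\subseteq P_n\subseteq\operatorname{Pat}((1+\varepsilon)M). \tag{4}$$
*Let $U,V$ be independent and uniform on $M$. Then, in probability,*
$$\frac{div(P_n)}\delta\to\mathbb E\|U-V\|,\qquad\frac1{|P_n|}\sum_{p\in P_n}\frac{H(p,p^*)}k\to\mathbb E\|U\|.$$

*Proof.* **Reduction to a deterministic sequence.** On $[0,\infty)\times\{|\zeta|\le1\}$, consider the measure $\Lambda_n$ that puts mass $1/k$ at each $(s_i,\zeta_i)$, and let $\Lambda=ds\otimes\nu$.

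For $\varphi=\mathbf 1_{[0,t)}(s)\psi(\zeta)$ with $\psi$ continuous, Definition 4 gives $\mathbb E\int\varphi\,d\Lambda_n\to\int\varphi\,d\Lambda$. Uniform approximation extends this to continuous $\varphi$ with compact support. Also,
$$\operatorname{Var}\int\varphi\,d\Lambda_n\le k^{-1}\,\mathbb E\int\varphi^2\,d\Lambda_n\to0.$$

By a diagonal argument, every subsequence has a further subsequence along which, almost surely, $\Lambda_n\to\Lambda$ vaguely and, for part (b), (4) holds eventually for each $\varepsilon$. General position also holds almost surely. It suffices to prove the limits for such a realization.

**Distances.** Write $t_-=\max(-t,0)$. The set of $(s,\zeta)$ counted by $D_n(u,v)$ is bounded and has $\Lambda$-null boundary. Therefore
$$D_n(u,v)\to\int\big|\langle\zeta,u\rangle_--\langle\zeta,v\rangle_-\big|\,d\nu=\|u-v\|,$$
where the equality follows by averaging over $\pm\zeta$.

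Moving $u$ by at most $\eta$ changes $D_n$ by at most $\Lambda_n\{|s+\langle\zeta,u\rangle|\le\eta\}$. The limit superior of this quantity is at most $2\eta\,\nu(\mathbb R^d)$. The same holds for $v$, so a finite $\eta$-net gives (a).

**Counts.** Let $A$ be nonempty, bounded, open and convex. By general position, $|\operatorname{Pat}(A)|$ equals the number of index sets $I$ with $|I|\le d$, including the empty set, for which $\bigcap_{i\in I}\{h_i=0\}$ meets $A$. This standard identity follows by inserting the hyperplanes one at a time: each adds as many cells as the earlier ones cut out of its intersection with $A$.

Only $O(k)$ hyperplanes meet $A$, so the sets with $|I|<d$ contribute $O(k^{d-1})$. The sets with $|I|=d$ contribute $k^d\Lambda_n^{\otimes d}(E)/d!$, where
$$E=\{(\mathbf s,Z):\ \det Z\ne0,\ \ \mathbf s=-Zu\text{ for some }u\in A\}.$$
Here $\mathbf s\in[0,\infty)^d$, and the rows of $Z$ are the $d$ vectors $\zeta$.

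The set $E$ is bounded and relatively open. Each of its boundary points has $\mathbf s=-Zu$ with $u\in\bar A$, and with either $\det Z=0$ or $u\in\partial A$. For each $Z$, these $\mathbf s$ form a Lebesgue-null set. Thus
$$\Lambda_n^{\otimes d}(E)\to\int|\det Z|\operatorname{vol}\{u\in A:Zu\le0\}\,d\nu^{\otimes d}=2^{-d}\operatorname{vol}(A)\int|\det Z|\,d\nu^{\otimes d}.$$
The equality follows by averaging over the signs of the rows. The last integral is positive, because the support of $\nu$ spans $\mathbb R^d$. Hence, for some $c_\nu>0$ independent of $A$,
$$|\operatorname{Pat}(A)|=(c_\nu\operatorname{vol}(A)+o(1))\,k^d. \tag{5}$$

**Averages.** By (4) and (5), $|P_n|/k^d\to c_\nu\operatorname{vol}(M)$. Choose a representative $u_p\in2M$ for each $p\in P_n$. By (a), any two points of $2M$ with the same pattern are at distance $o(1)$, uniformly.

Let $A$ be an open cube whose closure lies in $M$. Eventually $\operatorname{Pat}(A)\subseteq P_n$, and the representatives of these patterns lie within $o(1)$ of $A$. Now let $O$ be any open set, and approximate $O\cap M$ in volume by finitely many cubes with disjoint closures inside it. By (5),
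$$\liminf\frac{\#\{p\in P_n:u_p\in O\}}{|P_n|}\ge\frac{\operatorname{vol}(O\cap M)}{\operatorname{vol}(M)}.$$
So the empirical distribution of the $u_p$ converges weakly to the uniform distribution on $M$. Finally, $H(p,q)=kD_n(u_p,u_q)$ and $H(p,p^*)=kD_n(u_p,0)$. Together with (a), this gives (b). ∎

*Proof of Theorem 5.* Take $\delta=r$ and $M=\operatorname{int}K$. It suffices to verify (4). Since $\log|\Psi|=O(\log n)$, Lemma 10 gives, with probability tending to one,
$$B(y,(1-o(1))k)\subseteq\pi(S_\rho)\subseteq B(y,(1+o(1))k).$$
The first inclusion in (4) follows from Lemma 11(a) with $v=0$.

For the second, let $w$ realize a pattern $p\notin\operatorname{Pat}((1+\varepsilon)M)$. After a small perturbation, $w$ is not a multiple of $w^*$. The segment from $w^*$ to $w$ then avoids the origin and leaves the cone
$$\{\lambda(1,ru):\lambda>0,\ \|u\|<1+\varepsilon\}.$$
It therefore contains a point $\lambda(1,ru)$ with $\lambda>0$ and $\|u\|=1+\varepsilon$.

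Each margin $y_i\langle\cdot,x_i\rangle$ is affine along the segment and positive at $w^*$. So every sample with $h_i(u)<0$ is also misclassified by $w$. With probability tending to one, simultaneously for all such $p$,
$$H(p,y)\ge kD_n(u,0)\ge(1+\varepsilon/2)k.$$
Hence $p\notin\pi(S_\rho)$. ∎

## E Proof for Theorem 6

**Lemma 12 (One-dimensional marginals).** *Let $U,V$ be independent and uniform on an origin-symmetric convex body $M\subset\mathbb R^d$, and let $\zeta$ be a unit vector. Then*
$$\frac43\,\mathbb E|\langle U,\zeta\rangle|\le\mathbb E|\langle U-V,\zeta\rangle|\le\frac{3d+1}{2d+1}\,\mathbb E|\langle U,\zeta\rangle|.$$
*Equality holds on the right exactly when $M$ is a double cone $\operatorname{conv}((M\cap\zeta^\perp)\cup\{\pm e\})$.*

*Proof.* Let $X=\langle U,\zeta\rangle$, let $h$ be its maximal value, and put $G(t)=P(|X|>t)$ on $[0,h]$. Then $\mathbb E|X|=\int G$. By symmetry,
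$$\mathbb E|\langle U-V,\zeta\rangle|=2\int_{\mathbb R}P(X\le t)P(X>t)\,dt=2\int G-\int G^2.$$
With $\gamma=\frac{d+1}{2d+1}$, we must therefore show that $\gamma\int G\le\int G^2\le\frac23\int G$.

The Brunn–Minkowski inequality, applied to the caps $M\cap\{\langle\cdot,\zeta\rangle\ge t\}$, shows that $G^{1/d}$ is concave. It decreases continuously and strictly from $1$ to $0$. Its inverse $T$ is concave and decreasing, so $\omega=-T'$ is nondecreasing.

Substitute $t=T(s)$ and use $\int_0^1s^d(s^d-\gamma)\,ds=0$. This gives
$$\int G^2-\gamma\int G=\int_0^1s^d\,(s^d-\gamma)\,\big(\omega(s)-\omega(\gamma^{1/d})\big)\,ds\ \ge\ 0,$$
since the two factors in parentheses have the same sign.

Equality means that $\omega$ is constant, that is, $G(t)=(1-t/h)^d$. Double cones have this $G$. Conversely, this $G$ gives $X$ the density $d/(2h)$ at zero, so
$$\operatorname{vol}(M)=\frac{2h}d\operatorname{vol}_{d-1}(M\cap\zeta^\perp).$$
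This is the volume of the inscribed double cone with apexes $\pm e$, where $e\in M$ and $\langle e,\zeta\rangle=h$. Hence $M$ equals that double cone.

For the other bound, the density of $X$ is even and log-concave, hence nonincreasing on $[0,h]$. Thus $G$ is convex, and $\tilde\omega=-(G^{-1})'$ is nonincreasing. Since $\int_0^1s(s-\frac23)\,ds=0$,
$$\int G^2-\tfrac23\int G=\int_0^1s\,(s-\tfrac23)\,\big(\tilde\omega(s)-\tilde\omega(\tfrac23)\big)\,ds\le0.\qquad∎$$

*Proof of Theorem 6.* **Upper bound.** The measure $\nu$ lives on the unit sphere, because $|\zeta|^2=1-\sigma^2$. Integrating Lemma 12 with $M=K$ against $\nu/2$ gives
$$\Delta\le\frac{3d+1}{2d+1}\,\mathbb E\|U\|.$$
Since $P(\|U\|\le t)=t^d$ for $t\in[0,1]$, we have $\mathbb E\|U\|=d/(d+1)$. Thus $\Delta\le\Delta_d^+$.

Suppose equality holds. For $\nu$-almost every $\zeta$, the body $K$ is then a double cone over $K\cap\zeta^\perp$, with apexes $\pm e$ depending on $\zeta$. This means $\|u\pm e\|=\|u\|+\|e\|$ for all $u\perp\zeta$. Equality in the triangle inequality for both signs forces
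$$\langle u,\zeta'\rangle\langle e,\zeta'\rangle=0\quad\text{for all }u\perp\zeta\text{ and all }\zeta'\in\operatorname{supp}\nu.$$
So $e$ is orthogonal to every support point other than $\pm\zeta$, while $\langle e,\zeta\rangle\ne0$.

It follows that such support points $\zeta$, taken up to sign, are linearly independent. The measure $\nu$ is therefore carried by exactly $d$ antipodal pairs, and $\|\cdot\|$ is the $\ell_1$ norm in suitable coordinates. Conversely, $\Delta$ is invariant under invertible linear maps of $K$, and the $\ell_1$ ball is a double cone in each coordinate direction. So equality holds for it.

**Lower bound.** Riesz's rearrangement inequality states that
$$\iint\mathbf 1_{A_1}(u)\,\mathbf 1_{A_2}(v)\,\mathbf 1_{A_3}(u-v)\,du\,dv$$
does not decrease when the sets $A_j$ are replaced by centered Euclidean balls of the same volumes. Take $A_1=A_2=K$ and $A_3=tK$. For every $t>0$, we find that $P(\|U-V\|\le t)$ is at most its value for the Euclidean norm. Integrating in $t$ shows that $\Delta$ is at least the mean distance in the Euclidean unit ball. That mean distance is $\Delta_d^-$ (Bonnet et al., 2021, equation (6) of arXiv:2010.03351).

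Both distribution functions are continuous, so equality of the means forces equality at $t=1$. Burchard (1996) proved that if equality holds in Riesz's inequality and the three radii satisfy the strict triangle inequality, then the sets are homothetic ellipsoids up to null sets. At $t=1$ the three radii are equal, so $K$ is an ellipsoid. The converse follows from linear invariance.

**Attainment.** For a standard Gaussian $x$, the measure $\nu$ is rotation invariant, so $K$ is a Euclidean ball.

Next let $x=(1,t,\dots,t^d)$, where $t$ has a positive continuous density, and let the polynomial $w^*$ have $d$ distinct real roots $t_j$. Near $t_j$, the quantity $\sigma$ is asymptotic to a positive multiple of $|t-t_j|$, and $\zeta$ tends to opposite vectors from the two sides. Away from the roots, $\sigma$ is bounded below by a positive constant. Hence $\nu$ is even and carried by $d$ antipodal pairs. These are linearly independent by the Vandermonde determinant, so $\Delta=\Delta_d^+$.

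Mixing the two feature distributions, with the same $w^*$, mixes their measures $\nu$. The constant $\Delta$ varies continuously along this family, so every intermediate value occurs.

**Width of the interval.** Let $q_d=\Delta_d^+/\Delta_d^-$. The explicit formulas give
$$\frac{q_{d+2}}{q_d}=\frac{(3d+7)(2d+1)(2d+3)}{4(3d+1)(d+2)^2}=1+\frac{d+5}{4(3d+1)(d+2)^2}>1.$$
In the Euclidean ball, $|U|\to1$ and $\langle U,V\rangle\to0$ in probability as $d\to\infty$, so $\Delta_d^-\to\sqrt2$. Also $\Delta_d^+\to\frac32$. Thus $q_d$ increases strictly to $3/(2\sqrt2)$ along each parity class. ∎

## F Proof for Theorem 8

The true risk under added noise is $\rho+(1-2\rho)L$. Halfspaces form a VC class, so the empirical risk on $S_\rho$ is uniformly within $O_P(n^{-1/2})=o_P(\theta)$ of this risk (van der Vaart and Wellner, 1996). For each $\eta\in(0,1)$, with probability tending to one, the Rashomon set therefore lies between the two sets
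$$\{w:L(w)-L(w^*)\le(1\pm\eta)r\}.$$

The function $L$ is continuous on the unit sphere, because hyperplanes have probability zero. Its minimizer is unique, so these sets shrink to $w^*$ as $r\to0$. The assumed expansion of $L$ now gives (4) with $P_n=\pi(S_\rho)$, $M=\{Q<1\}$ and $\delta=r^{1/\kappa}$. Also, $n\delta\ge n\theta\to\infty$.

Lemma 11(b) gives the limit of the diversity. It also shows that the ratio in the theorem tends to $\mathbb E\|U-V\|/\mathbb E\|U\|$. Integrating Lemma 12 against $\nu/2$ places this number in $[\frac43,\frac{3d+1}{2d+1}]$. ∎
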